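# ON SURFACES OF FINITE ENERGY IN THE GRAPHS OF MAXIMAL MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Throughout this paper $X$ is a real reflexive Banach space with dual $X^*$. A multivalued mapping $T:X\to X^*$ is *monotone* if

$$\langle x-y,\ x^*-y^*\rangle\ge 0 \tag{1.1}$$

for any two points $(x,x^*)$ and $(y,y^*)$ of its graph $G(T)$. It is *maximal* if no larger graph has this property. We give $X\times X^*$ the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$, so that $G(T)$ becomes a metric space.

Rockafellar [17] proved that the sum of two maximal monotone operators is maximal when the domain of one meets the interior of the domain of the other. Yang [22] has recently shown that reflexivity cannot be omitted there. We are concerned with the limits of the result on which Rockafellar's proof is built.

THEOREM (MINTY [14], BROWDER [6], ROCKAFELLAR [17, Proposition 1]). *Let $X$ be normed so that $X$ and $X^*$ are strictly convex, let $J$ be the gradient of $\frac12\|\cdot\|^2$, and let $T$ be maximal monotone. Each $u^*\in X^*$ has a unique expression*

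$$u^*=x^*+J(x),\qquad (x,x^*)\in G(T), \tag{1.2}$$

*and $u^*\mapsto x$ is continuous from the strong to the weak topology. If $X$ is a Hilbert space, $u^*\mapsto(x,x^*)$ is bi-Lipschitz.*

In Hilbert space $G(T)$ is therefore a Lipschitz manifold, which is the starting point of the differential and geometric theory in [18] and [1]. In general (1.2) is a homeomorphism if $X$ and $X^*$ are locally uniformly convex, as can always be arranged [2], [19]. Under uniform convexity and smoothness of power type it is Hölder continuous on bounded sets, by the inequalities of [21].

These statements give no control of derivatives. Already for $T=0$ on $\ell^p$, $3\le p<\infty$, the map (1.2) takes the line $(1,t,0,\dots)$ to a curve whose derivative is not square integrable near $t=0$. Nor can one use a Lipschitz retraction onto $G(T)$. Every closed subspace $L$ gives a maximal monotone graph $L\times L^\perp$. If all these graphs are Lipschitz retracts, then all closed subspaces are complemented [3, Chapter 7], and $X$ is isomorphic to a Hilbert space [12].

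We ask how much first-order regularity the graph itself retains, whatever parametrization is used. Let $Q=(0,1)^n$. We write $W^{1,2}$ for the space of vector-valued functions which, with their distributional first derivatives, are square integrable in Bochner's sense, and $W^{1,2}_0$ for the closure in it of the smooth functions of compact support. Put $\|\nabla z\|^2=\sum_i\|\partial_iz\|^2$, and let $\|\cdot\|_2$ be the $L^2$ norm.

A *boundary datum* for $T$ is a Lipschitz map $f:\overline Q\to X\times X^*$ with $f(\partial Q)\subset G(T)$. A *filling* of $f$ is a map $z$ such that

$$z-f\in W_0^{1,2}(Q;X\times X^*),\qquad z(\xi)\in G(T)\ \text{ for almost every }\xi. \tag{1.3}$$

The answer involves martingales. Let $r=(r_1,\dots,r_m)$ be independent symmetric random signs, and write $r|k=(r_1,\dots,r_k)$. The space $X$ is *UMD* if there is a constant $C$ such that

$$\mathbb E\Big\|\sum_{k<m}\varepsilon_k\,r_{k+1}v(r|k)\Big\|^2\le C^2\,\mathbb E\Big\|\sum_{k<m}r_{k+1}v(r|k)\Big\|^2 \tag{1.4}$$

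for all $m$, all signs $\varepsilon_k$, and all $X$-valued functions $v$ on words of signs. The Lebesgue and Sobolev spaces with exponent $1<p<\infty$ are UMD, and $\ell^2(X)$ is UMD whenever $X$ is [10]. Some separable uniformly convex spaces are not UMD [15], [5].

THEOREM 1. *Let $X$ be UMD and $n\ge1$. There is a constant $C$, depending only on $X$ and $n$, such that every boundary datum $f$ for every maximal monotone $T:X\to X^*$ has a filling $z$ with*

$$\|\nabla(z-f)\|_2\le C\operatorname{Lip}(f).$$

THEOREM 2. *Suppose that $X$ is reflexive but not UMD, and let $Y=\ell^2(X)$. There is a densely defined, single-valued maximal monotone operator $T:Y\to Y^*$ with the following properties.*

(a) *For $n=2$ there is an injective linear boundary datum for $T$ which has no filling.*

(b) *If $X$ is separable, every $W^{1,2}$ map from an open subset of $\mathbb R^2$ into $G(T)$ has a derivative of rank at most one almost everywhere.*

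The graph in Theorem 2 is homeomorphic to $Y^*$, yet it contains the perimeter of a parallelogram which spans no surface of finite energy in it. Property (b) resembles the behavior of horizontal maps into the first Heisenberg group [13]. The two theorems combine to give an exact description.

THEOREM 3. *A reflexive space $X$ is UMD if and only if, for $n=2$, every boundary datum for every maximal monotone operator on $\ell^2(X)$ has a filling.*

We do not know whether $\ell^2(X)$ can be replaced by $X$ in Theorem 3 when these spaces are not isomorphic. For $n\ge2$ we do not assert that the fillings in Theorem 1 are continuous.

To prove Theorem 1 we replace $J$ by a nonlocal subdifferential on $L^2(Q;X)$ adapted to the heat equation. Its potential is an "available storage" function in the sense of Willems [20]. Existence then comes from the sum theorem and a truncation like that of [17].

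In Theorem 2 a martingale is realized by oscillations at widely separated frequencies. This idea goes back to Bourgain [5], and is used in the form of laminates in [7] and [4]. A linear monotone operator is coupled to a Lipschitz function of a few coordinates; a coupling of this kind appears, for another purpose, in [22]. Geometric consequences are drawn in §4.

**2. Preliminary results.** Besides the sum theorem, we use the following two facts. The subdifferential of a lower semicontinuous proper convex function is maximal monotone [16]. A maximal monotone operator on a reflexive space is surjective if it is *coercive*, that is, if $\langle x,x^*\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ along its graph [6], [17, §4].

The space $L^2(Q;X)$ is reflexive, with dual $L^2(Q;X^*)$. Its pairing is also written $\langle\cdot,\cdot\rangle$. Let $\widetilde T$ be the operator whose graph consists of the square integrable functions with values almost everywhere in $G(T)$. The first proposition is standard.

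PROPOSITION 1. *If $T$ is maximal monotone, so is $\widetilde T$.*

**Proof.** Renorm $X$ so that (1.2) applies. Suppose that $(x,x^*)\in L^2$ satisfies (1.1) against all of $G(\widetilde T)$. Solve $y^*+J(y)=x^*+J(x)$ pointwise, with $(y,y^*)\in G(T)$. The solution is strongly measurable, by strong-to-weak continuity and Pettis's theorem. Comparison with a fixed point of $G(T)$ gives $\|y\|\le C(1+\|x\|+\|x^*\|)$, so $(y,y^*)\in G(\widetilde T)$. Then

$$0\le\langle x-y,x^*-y^*\rangle=-\langle x-y,J(x)-J(y)\rangle .$$

Since $J$ is strictly monotone, $x=y$, and hence $x^*=y^*$. ∎

Let $P_t$ be the heat semigroup of $Q$ with Dirichlet boundary conditions. Its kernel $p_t$ is nonnegative, symmetric and smooth on $\overline Q\times\overline Q$. It acts as a strongly continuous contraction semigroup on vector-valued $L^2$, and for $t>0$ it maps $L^2$ boundedly into $W_0^{1,2}$.

By a *control* we mean a compactly supported step function $g$ on $[0,\infty)$ with values in $C_c^\infty(Q)\otimes X^n$. Here $X^n$ has the $\ell^2$ norm. Put

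$$v_g(t)=\int_0^tP_{t-s}\operatorname{div}g(s)\,ds .$$

If $X$ is UMD, there is a $\beta>0$, depending only on $X$ and $n$, such that

$$\int_0^\infty\|\nabla v_g(t)\|_2^2\,dt\le\beta^2\int_0^\infty\|g(t)\|_2^2\,dt . \tag{2.1}$$

This is the known maximal regularity of the heat equation, in divergence form. Indeed, extend $v_g$ oddly in each space variable, and extend $g_l$ evenly in $\xi_l$ and oddly in the other variables. Extend both by zero to $t<0$. On $\mathbb R\times(\mathbb R/2\mathbb Z)^n$, the passage from $g$ to $\nabla v_g$ is given by the multipliers

$$-\frac{k_jk_l}{|k|^2}\cdot\frac{|k|^2}{i\tau+|k|^2}.$$

For UMD spaces both factors are bounded on vector-valued $L^2$. The first is a product of Riesz transforms, and the second expresses maximal regularity of the Laplacian. See [10, Chapters 5 and 17], including the transference to the periodic case in §5.7. Inequality (2.1) is the only use of the UMD property in the proof of Theorem 1.

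PROPOSITION 2. *Let $X$ be UMD, and put $\gamma=1+4\beta^2$. There is a lower semicontinuous convex function $\Psi:L^2(Q;X)\to[0,\infty]$ with $\Psi(0)=0$ such that, whenever $u^*\in\partial\Psi(u)$ and $t>0$,*

$$\int_0^t\big(\|\nabla P_su\|_2^2+\|\nabla P_su^*\|_2^2\big)\,ds\le\gamma\,\langle u-P_tu,\ u^*\rangle . \tag{2.2}$$

**Proof.** Write $u_g(t)=P_tu+v_g(t)$, and define

$$\Psi(u)=\sup_g\int_0^\infty\big(\|\nabla u_g(s)\|_2^2-\beta^2\|g(s)\|_2^2\big)\,ds ,$$

the supremum being over all controls. For each $g$ the integral is convex in $u$, and it is lower semicontinuous by Fatou's lemma. The same is therefore true of $\Psi$. The choice $g=0$ gives $\Psi\ge0$, and (2.1) gives $\Psi(0)=0$.

A control may be used up to time $t$ and then followed by any other control. Taking the supremum over the second one, we get

$$\Psi(u)\ge\int_0^t\big(\|\nabla u_g(s)\|_2^2-\beta^2\|g(s)\|_2^2\big)\,ds+\Psi(u_g(t)).$$

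If $u^*\in\partial\Psi(u)$, all these terms are finite, and

$$\Psi(u)-\Psi(u_g(t))\le\langle u-P_tu,u^*\rangle-\langle v_g(t),u^*\rangle .$$

Integrating the last term by parts, we obtain

$$\langle u-P_tu,u^*\rangle\ge\int_0^t\Big(\|\nabla u_g(s)\|_2^2-\beta^2\|g(s)\|_2^2-\langle g(s),\nabla P_{t-s}u^*\rangle\Big)\,ds . \tag{2.3}$$

For $g=0$ the right side is $\int_0^t\|\nabla P_su\|_2^2\,ds$.

Next discard the first term of the integrand in (2.3), and maximize over controls supported in $[0,t-\varepsilon]$. These are dense in $L^2((0,t-\varepsilon)\times Q;X^n)$. Hence

$$\langle u-P_tu,u^*\rangle\ge\frac1{4\beta^2}\int_\varepsilon^t\|\nabla P_su^*\|_2^2\,ds .$$

Let $\varepsilon\downarrow0$ and combine the two estimates. ∎

The next result shows that $\partial\Psi$ imposes regularity on both components of a map into a monotone graph.

PROPOSITION 3. *Let $X$, $\Psi$ and $\gamma$ be as in Proposition 2. Let $S:X\to X^*$ be monotone, and let $f=(a,a^*)$ be a boundary datum for $S$ with Lipschitz constant $L$. Suppose that*

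$$u^*\in\partial\Psi(u),\qquad (a+u,\ a^*-u^*)\in G(S)\ \text{ almost everywhere.}$$

*Then $w=(u,-u^*)$ belongs to $W_0^{1,2}$, and $\|\nabla w\|_2\le2\gamma\sqrt n\,L$.*

**Proof.** Fix $t>0$. Let $\mu_\xi$ be the law at time $t$ of Brownian motion with generator $\Delta$, started at $\xi\in Q$ and stopped on reaching $\partial Q$. Its part in $Q$ is $p_t(\xi,\eta)\,d\eta$. Call its part on $\partial Q$ $\kappa_\xi$. For smooth $b$ on $\mathbb R^n$, Dynkin's formula reads

$$b(\xi)-\int b\,d\mu_\xi=-\int_0^t(P_s\Delta b)(\xi)\,ds . \tag{2.4}$$

In particular $\int|\eta-\xi|^2\,d\mu_\xi(\eta)\le2nt$.

On $Q\times\overline Q$ take the measure $d\lambda=\frac12p_t(\xi,\eta)\,d\xi\,d\eta+d\xi\,\kappa_\xi(d\eta)$, and set

$$\mathcal E(b,b^*)=\int\langle b(\xi)-b(\eta),\ b^*(\xi)-b^*(\eta)\rangle\,d\lambda .$$

Give $u$ and $u^*$ the value zero on $\partial Q$. Within $Q$, both marginals of $\lambda$ are dominated by Lebesgue measure, so the integrals below are well defined. Since $f(\partial Q)\subset G(S)$, monotonicity gives

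$$\mathcal E(a+u,\ a^*-u^*)\ge0. \tag{2.5}$$

We estimate the four terms in the expansion of (2.5). The second moment bound gives $\mathcal E(a,a^*)\le nL^2t$. By the symmetry of $p_t$,

$$\mathcal E(u,b^*)=\int_Q\Big\langle u(\xi),\ b^*(\xi)-\int b^*\,d\mu_\xi\Big\rangle\,d\xi .$$

Thus $\mathcal E(u,u^*)=\langle u-P_tu,u^*\rangle$. For smooth $b^*$, (2.4) and an integration by parts give

$$\mathcal E(u,b^*)=\int_0^t\langle\nabla P_su,\nabla b^*\rangle\,ds .$$

Extend $a^*$ to $\mathbb R^n$ by means of the nearest point projection onto $\overline Q$, and mollify. This approximates $a^*$ uniformly by smooth $L$-Lipschitz functions, so

$$|\mathcal E(u,a^*)|\le\sqrt n\,L\int_0^t\|\nabla P_su\|_2\,ds .$$

The corresponding estimate holds for $\mathcal E(a,u^*)$.

Let $I=t^{-1}\int_0^t\|\nabla P_sw\|_2^2\,ds$, which is finite by (2.2). From (2.2), (2.5) and the Cauchy–Schwarz inequality,

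$$I\le\gamma\big(nL^2+L\sqrt{2nI}\big)\le\gamma nL^2+\gamma^2nL^2+\tfrac12I .$$

Hence $I\le4\gamma^2nL^2$ for every $t$. There are consequently $s_k\downarrow0$ with $\|\nabla P_{s_k}w\|_2\le2\gamma\sqrt n\,L$. The functions $P_{s_k}w$ lie in the reflexive space $W_0^{1,2}$ and converge to $w$ in $L^2$. The conclusion follows by weak compactness. ∎

The remaining two propositions prepare for Theorem 2. The letters $\nu$ and $\mu$ now denote words of signs, including the empty word, and $|\nu|$ is the length of $\nu$. The passage to $\ell^2(X)$ serves to make the differences of a martingale and of its dual martingale biorthogonal.

PROPOSITION 4. *Suppose that $X$ is not UMD, and let $K_0\ge1$. There are a finite $\ell^2$-sum $E$ of copies of $X$, an integer $m$, numbers $c_0,\dots,c_{m-1}$, and vectors $d_\nu\in E$, $d_\nu^*\in E^*$ $(|\nu|<m)$ such that*

$$\langle d_\nu,d_\nu^*\rangle=c_{|\nu|},\qquad\langle d_\nu,d_\mu^*\rangle=0\quad(\nu\ne\mu),\qquad K:=\sum_{c_k>0}c_k\ge K_0, \tag{2.6}$$

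*and such that, for every word $r$ of length $l\le m$,*

$$\Big\|\sum_{k<l}r_{k+1}d_{r|k}\Big\|\le1,\qquad\Big\|\sum_{k<l}r_{k+1}d^*_{r|k}\Big\|\le1 . \tag{2.7}$$

**Proof.** Choose $m$, $v$ and $\varepsilon_k$ so that the sum on the right of (1.4) has $L^2$ norm one and the sum on the left has norm at least $4K_0$. Take one half of a norming functional for the latter sum, and expand it as a constant plus $\sum_{k<m}r_{k+1}v^*(r|k)$. Conditional expectations are contractions, so all partial sums of $\sum r_{k+1}v(r|k)$ and of $\sum r_{k+1}v^*(r|k)$ have $L^2$ norm at most one.

The numbers $c_k=\mathbb E\langle v(r|k),v^*(r|k)\rangle$ satisfy $\sum\varepsilon_kc_k\ge2K_0$. Changing the sign of $v^*$ if necessary, we have $K\ge K_0$.

Let $\sigma=(\sigma_\nu)_{|\nu|<m}$ be independent symmetric signs on a finite probability space $\Sigma$. Let $E=L^2(\Sigma;X)$, which is isometric to a finite $\ell^2$-sum of copies of $X$. For a word $r$ of length at most $m$, let $\sigma r$ be the word of the same length with entries $(\sigma r)_{k+1}=\sigma_{r|k}\,r_{k+1}$. For fixed $r$ it is uniformly distributed. Define

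$$d_\nu=\sigma_\nu\,v(\sigma\nu),\qquad d_\nu^*=\sigma_\nu\,v^*(\sigma\nu).$$

The sums in (2.7) are the original partial sums evaluated at $\sigma r$, which proves (2.7). Likewise $\langle d_\nu,d_\nu^*\rangle=c_{|\nu|}$. If $\nu\ne\mu$ and $|\nu|\ge|\mu|$, then $\sigma_\nu$ is independent of $(\sigma\nu,\sigma\mu,\sigma_\mu)$. Hence $\langle d_\nu,d_\mu^*\rangle=\langle d_\mu,d_\nu^*\rangle=0$. ∎

Applying (2.7) to the two one-letter extensions of $\nu$ shows that $\|d_\nu\|\le1$ and $\|d^*_\nu\|\le1$. Thus $|c_k|\le1$ and $K\le m$. There are fewer than $2^m$ words $\nu$. We write $c_\nu=c_{|\nu|}$, call $\nu$ *positive* if $c_\nu>0$, and denote summation over positive words by $\sum^+$. Put $i(k)=1$ if $c_k>0$, and $i(k)=2$ otherwise. Let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$.

PROPOSITION 5. *Given a system as in Proposition 4 and $\varepsilon>0$, there are smooth $\mathbb Z^2$-periodic real functions $h_\nu$ and $H_\nu$ on $\mathbb R^2$ with the following properties.*

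(a) *$|H_\nu|\le2^{-m}$ and $|\nabla H_\nu-h_\nu\mathbf e_{i(|\nu|)}|\le2^{-m}$. Moreover $H_\nu(\xi)=0$ if $\xi$ has an integer coordinate.*

(b) *At every point, $\|\sum h_\nu d_\nu\|\le1$, $\|\sum h_\nu d_\nu^*\|\le1$, and $\sum_{|\nu|=k}|h_\nu|\le1$ for each $k$.*

(c) *The function $\rho=K^{-1}\sum^+c_\nu h_\nu^2$ has values in $[0,1]$, and the part of the unit square where $\rho\ne1$ has measure at most $\varepsilon$.*

**Proof.** Choose smooth $1$-periodic functions $s:\mathbb R\to[-1,1]$ and $\omega_+,\omega_-:\mathbb R\to[0,1]$ as follows. The function $s$ has mean zero and equals $\pm1$ on the support of $\omega_\pm$. The sum $\omega=\omega_++\omega_-$ vanishes at $0$ and equals one outside a set of measure $\varepsilon/(m+2)$ in each period. Let $S$ be a periodic primitive of $s$.

For positive integers $N_0,\dots,N_{m-1}$, put $t_k=N_k\xi_{i(k)}$ and

$$\chi_\nu=\omega(\xi_1)\,\omega(\xi_2)\prod_{k<|\nu|}\omega_{\nu_{k+1}}(t_k),\qquad h_\nu=\chi_\nu\,s(t_{|\nu|}),\qquad H_\nu=\chi_\nu\,\frac{S(t_{|\nu|})}{N_{|\nu|}} .$$

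Then $\nabla H_\nu-h_\nu\mathbf e_{i(|\nu|)}=S(t_{|\nu|})\nabla\chi_\nu/N_{|\nu|}$. Since $\chi_\nu$ involves only the $N_k$ with $k<|\nu|$, we obtain (a) by choosing the $N_k$ successively large enough.

Fix $\xi$. The supports of $\omega_+$ and $\omega_-$ are disjoint, so the words with $\chi_\nu(\xi)\ne0$, if there are any, are the initial segments $r|0,\dots,r|l$ of one word $r$. For $k<l$ we have $s(t_k)=r_{k+1}$. Choose a sign $r_{l+1}$ with $s(t_l)=|s(t_l)|\,r_{l+1}$. Then

$$h_{r|k}(\xi)=a_k\,r_{k+1},\qquad 1\ge a_0\ge\dots\ge a_l\ge0 .$$

Summation by parts and (2.7) give (b), and (b) gives $0\le\rho\le1$.

Finally, suppose that $\omega$ equals one at $\xi_1$, at $\xi_2$ and at every $t_k$. Then exactly one word of each length has $h_\nu^2=1$, and $\rho(\xi)=1$. Each of these $m+2$ conditions fails on a part of the unit square of measure at most $\varepsilon/(m+2)$. ∎

**3. Proofs of the main results.**

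**Proof of Theorem 1.** Let $f=(a,a^*)$ have Lipschitz constant $L$, and let $\alpha>\sup\|f\|$. Let $N_\alpha$ be the subdifferential of the indicator of the closed ball of radius $\alpha$ in $X^*$. Put $j_\alpha(x)=\frac12(\max\{\|x\|-\alpha,0\})^2$ and

$$T_\alpha=(T^{-1}+N_\alpha)^{-1}+\partial j_\alpha .$$

Two applications of the sum theorem show that $T_\alpha$ is maximal monotone. Its graph contains every point of $G(T)$ of norm at most $\alpha$. In particular $f$ is a boundary datum for $T_\alpha$. On $G(T_\alpha)$ we have

$$\|x^*\|\le\|x\|+\alpha,\qquad\langle x,x^*\rangle\ge\|x\|^2-2\alpha\|x\| . \tag{3.1}$$

By Proposition 1, $\widetilde T_\alpha$ is maximal monotone. Since $Q$ has measure one, it satisfies (3.1) with $L^2$ norms. Its inverse is therefore coercive, so the domain of $\widetilde T_\alpha$ is all of $L^2(Q;X)$. By the sum theorem, the operator

$$u\mapsto\widetilde T_\alpha(a+u)-a^*+\partial\Psi(u)$$

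is maximal monotone. It is coercive by (3.1), because $0\in\partial\Psi(0)$. Hence it has a zero. That is, there are $u_\alpha$ and $u_\alpha^*\in\partial\Psi(u_\alpha)$ such that

$$(a+u_\alpha,\ a^*-u_\alpha^*)\in G(T_\alpha)\quad\text{almost everywhere.}$$

By Proposition 3, $w_\alpha=(u_\alpha,-u_\alpha^*)$ lies in $W_0^{1,2}$ and satisfies $\|\nabla w_\alpha\|_2\le2\gamma\sqrt n\,L$. By Poincaré's inequality and reflexivity, along some sequence $\alpha\to\infty$ the $w_\alpha$ converge weakly in $W_0^{1,2}$ to a limit $w=(u,-u^*)$ obeying the same bound.

It remains to show that $z=f+w$ takes its values in $G(T)$. Both $\Psi$ and its conjugate $\Psi^*$ are weakly lower semicontinuous, so

$$\liminf\,\langle u_\alpha,u_\alpha^*\rangle=\liminf\big(\Psi(u_\alpha)+\Psi^*(u_\alpha^*)\big)\ge\Psi(u)+\Psi^*(u^*)\ge\langle u,u^*\rangle . \tag{3.2}$$

An essentially bounded $(y,y^*)\in G(\widetilde T)$ belongs to $G(\widetilde T_\alpha)$ for large $\alpha$. For such $\alpha$,

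$$\langle a+u_\alpha-y,\ a^*-u_\alpha^*-y^*\rangle\ge0 .$$

By (3.2) this inequality persists with $u,u^*$ in place of $u_\alpha,u^*_\alpha$. The essentially bounded elements are dense in $G(\widetilde T)$, since large values can be replaced by a fixed point of $G(T)$. Thus $z$ satisfies (1.1) against all of $G(\widetilde T)$, and Proposition 1 gives $z\in G(\widetilde T)$. The theorem holds with $C=2\gamma\sqrt n$. ∎

**Proof of Theorem 2.** For each $j\ge1$ apply Proposition 4 with $K_0=16^j$, and Proposition 5 with $\varepsilon=2^{-j}$. We attach an index $j$ to the resulting objects, and suppress it when $j$ is fixed. Write $Y$ as the $\ell^2$-sum of $E_0=X$ and the spaces $E_1,E_2,\dots$, and decompose $Y^*$ correspondingly. Put

$$\theta_j=2^{-j}K_j^{-1/2},\qquad\text{so that}\qquad\theta_j^2K_j=4^{-j},\quad\theta_jK_j\ge2^j. \tag{3.3}$$

Choose $e_1,e_2\in E_0$ and functionals $\ell_1,\ell_2$ of norm at most one which are biorthogonal to them. Choose further functionals $\ell_3,\ell_4,\dots$ of norm at most one which vanish at $e_1$ and $e_2$. If $X$ is separable, arrange that $\ell_1,\ell_2,\ell_3,\dots$ separate the points of $Y$. Let $\pi_1,\pi_2,\dots$ be a list of the maps $(\ell_k,\ell_l):Y\to\mathbb R^2$, $k<l$, in which each occurs infinitely often.

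Define $A_0=F_0=0$ and, for $j\ge1$,

$$A_jx=\sum\nolimits^+\frac{\langle x,d_{j\nu}^*\rangle}{c_{j\nu}}\,d_{j\nu}^*,\qquad F_j(x)=\theta_j\sum\nolimits^+H_{j\nu}(\pi_jx)\,d_{j\nu}^* .$$

Both have values in $E_j^*$. Let $Ax=\sum A_jx$ on the dense subspace where $\sum\|A_jx\|^2<\infty$. Since $\|F_j(x)\|\le2^{-j}$, the map $F=\sum F_j$ is continuous on $Y$. The linear operator $B=\sum4^{-j}\pi_j^*\pi_j$ is bounded. We take

$$T=A+B-F. \tag{3.4}$$

We first show that $T$ is monotone. Fix $j\ge1$. By Proposition 5, the map $\xi\mapsto(\sqrt{c_\nu}\,H_\nu(\xi))$, indexed by the positive words, has Euclidean Lipschitz constant at most $\sqrt K+1\le2\sqrt K$. For $x,y\in Y$ put $a_\nu=\langle x-y,d_\nu^*\rangle$ and $b_\nu=H_\nu(\pi_jx)-H_\nu(\pi_jy)$. Then

$$\begin{aligned}\langle x-y,\ (A_j-F_j)(x)-(A_j-F_j)(y)\rangle&=\sum\nolimits^+\Big(\frac{a_\nu^2}{c_\nu}-\theta a_\nu b_\nu\Big)\\&\ge-\frac{\theta^2}4\sum\nolimits^+c_\nu b_\nu^2\ \ge\ -4^{-j}|\pi_j(x-y)|^2 .\end{aligned}$$

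The sum of the right sides over $j$ is $-\langle x-y,B(x-y)\rangle$, and monotonicity follows.

To prove maximality, suppose that $(x,x^*)$ satisfies (1.1) against all of $G(T)$. Fix $j\ge0$, $v\in E_j$ and $t\in\mathbb R$. Let $x^{(k)}$ be the sum of the components of $x$ in $E_0,\dots,E_k$, and test with $y_k=x^{(k)}+tv$. For $k\ge j$ we have

$$\langle x-y_k,Ay_k\rangle=-t\langle v,A_j(x+tv)\rangle .$$

Since $B-F$ is continuous, the limit $k\to\infty$ gives

$$t\,\langle v,\ x^*-(A_j+B-F)(x+tv)\rangle\le0 .$$

Divide by $t$ and let $t\to0$ from both sides. We find that the component of $x^*-Bx+F(x)$ in $E_j^*$ is $A_jx$. Hence $x$ lies in the domain of $A$, and $x^*=T(x)$.

Now let $z=(x,x^*)$ be a $W^{1,2}$ map from an open set $\Omega\subset\mathbb R^2$ into $G(T)$. For real functions on $\Omega$ write $\{p,q\}=\partial_1p\,\partial_2q-\partial_2p\,\partial_1q$. We shall prove that

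$$\{\ell_k(x),\ell_l(x)\}=0\quad\text{almost everywhere, for all }k<l. \tag{3.5}$$

Put $\xi=(\xi_1,\xi_2)=(\ell_k(x),\ell_l(x))$, $y^*=x^*-Bx$, and $V=\|\nabla x\|+\|\nabla y^*\|\in L^2(\Omega)$. Take any $j$ with $\pi_j=(\ell_k,\ell_l)$. For every word of the $j$th system, positive or not, define

$$\psi_\nu=\langle x,d_\nu^*\rangle-\langle d_\nu,y^*\rangle .$$

The gradients of $\xi_1$, $\xi_2$ and $\psi_\nu$ have length at most $V$. By Proposition 5(b), so does $\sum h_\nu(\xi)\nabla\psi_\nu$. Hence

$$\Big|\sum_\nu h_\nu(\xi)\{\psi_\nu,\xi_2\}\Big|\le V^2 . \tag{3.6}$$

For positive $\nu$, the relation $y^*=Ax-F(x)$ and biorthogonality give $\psi_\nu=\theta c_\nu H_\nu(\xi)$. Thus $\{\psi_\nu,\xi_2\}=\theta c_\nu\,(\partial_1H_\nu)(\xi)\,\{\xi_1,\xi_2\}$, and Proposition 5 yields

$$\Big|\sum\nolimits^+h_\nu(\xi)\{\psi_\nu,\xi_2\}-\theta K\rho(\xi)\{\xi_1,\xi_2\}\Big|\le\theta K2^{-m}V^2\le V^2 . \tag{3.7}$$

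For each of the other words, the chain rule and Proposition 5(a) give

$$\big|h_\nu(\xi)\{\psi_\nu,\xi_2\}-\{\psi_\nu,H_\nu(\xi)\}\big|\le2\cdot2^{-m}V^2 . \tag{3.8}$$

If $\varphi\in C_c^\infty(\Omega)$, integration by parts gives

$$\Big|\int\varphi\,\{\psi_\nu,H_\nu(\xi)\}\Big|=\Big|\int H_\nu(\xi)\,\{\psi_\nu,\varphi\}\Big|\le2^{-m}\int V|\nabla\varphi| . \tag{3.9}$$

There are fewer than $2^m$ words, so (3.6)–(3.9) imply

$$\theta_jK_j\,\Big|\int\varphi\,\rho_j(\xi)\,\{\xi_1,\xi_2\}\Big|\le\int\big(4|\varphi|V^2+|\nabla\varphi|V\big). \tag{3.10}$$

The right side is independent of $j$, whereas $\theta_jK_j\to\infty$ by (3.3).

By periodicity and the Borel–Cantelli lemma, $\rho_j\to1$ outside a Borel null set $N\subset\mathbb R^2$. The Jacobian $\{\xi_1,\xi_2\}$ vanishes almost everywhere on $\xi^{-1}(N)$. This follows from the area formula, since almost all of $\Omega$ is covered by countably many sets on each of which $\xi$ and its derivative agree with a Lipschitz map and its derivative [8]. Let $j\to\infty$ through the indices with $\pi_j=(\ell_k,\ell_l)$. Dominated convergence and (3.10) give $\int\varphi\{\xi_1,\xi_2\}=0$. This proves (3.5).

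To obtain (a), put $x(\eta)=\eta_1e_1+\eta_2e_2$ and $f(\eta)=(x(\eta),Bx(\eta))$ for $\eta\in\overline Q$. We have $Ax(\eta)=0$. If $\eta\in\partial Q$, every $\pi_jx(\eta)$ has an integer coordinate, so $F(x(\eta))=0$ as well. Thus $f$ is a boundary datum. A filling $(x,x^*)$ of $f$ would give a map $(\ell_1(x),\ell_2(x))$ differing from the identity by an element of $W_0^{1,2}(Q;\mathbb R^2)$. Its Jacobian would have integral one, contrary to (3.5).

To obtain (b), recall that the $\ell_k$ separate points when $X$ is separable. By (3.5), the derivative of $x$ has rank at most one almost everywhere. The component of $y^*$ in $E_j^*$ is $A_jx-F_j(x)$, a smooth function, with bounded derivative, of finitely many linear functionals of $x$. By the chain rule, at almost every point the derivative of $y^*$ vanishes on the kernel of the derivative of $x$. So does the derivative of $x^*=y^*+Bx$. Hence the derivative of $z$ has rank at most one. ∎

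**Proof of Theorem 3.** If $X$ is UMD, apply Theorem 1 to the UMD space $\ell^2(X)$. If it is not, apply Theorem 2(a). ∎

**4. Applications.** Theorem 1 yields a quadratic isoperimetric inequality, in the sense of Sobolev maps, with a constant independent of the operator. It also excludes the degeneracy found in Theorem 2(b).

THEOREM 4. *Let $X$ be UMD, and let $T:X\to X^*$ be maximal monotone. The following hold with a constant $C$ depending only on $X$.*

(a) *Any $z_0,z_1\in G(T)$ are joined in $G(T)$ by a curve of length at most $C\|z_1-z_0\|$.*

(b) *Every closed curve of length $\Lambda<\infty$ in $G(T)$, parametrized at constant speed over the boundary of the unit square, extends to a boundary datum having a filling $z$ with $\|\nabla z\|_2^2\le C\Lambda^2$.*

(c) *If $\dim X\ge2$, some $W^{1,2}$ map of the square into $G(T)$ has a derivative of rank two on a set of positive measure.*

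**Proof.** For (a), apply Theorem 1 with $n=1$ and $f$ affine. The filling has an absolutely continuous representative. All its values lie in $G(T)$, because $G(T)$ is closed.

For (b), send the center of the square to a point of the curve and extend affinely along rays. The resulting boundary datum has Lipschitz constant at most an absolute multiple of $\Lambda$. Apply Theorem 1 with $n=2$.

For (c), choose biorthogonal $e_1,e_2\in X$ and $\ell_1,\ell_2\in X^*$. Renorm $X$ as the $\ell^2$-sum of the Euclidean plane with orthonormal basis $e_1,e_2$ and of $\ker\ell_1\cap\ker\ell_2$. Give the second summand a locally uniformly convex norm with locally uniformly convex dual. Then $\langle e_i,J(x)\rangle=\ell_i(x)$. Define

$$\pi(x,x^*)=\big(\ell_i(x)+\langle e_i,x^*\rangle\big)_{i=1,2}.$$

Applying (1.2) to $u^*=\eta_1\ell_1+\eta_2\ell_2$, we get a continuous map $\zeta:\partial Q\to G(T)$ with $\pi\zeta(\eta)=\eta$.

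Subdivide $\partial Q$ finely and join the successive values of $\zeta$ by the curves from (a). This produces a Lipschitz loop in $G(T)$ whose image under $\pi$ is uniformly within $1/4$ of the identity. Extend it to a boundary datum $f$, and let $z$ be a filling. The map $\pi f$ has degree one at all points near the center of $Q$. Let $\varphi$ be a smooth function of integral one supported among those points. Approximating $\pi(z-f)$ in $W^{1,2}$ by smooth functions of compact support, and using the integral formula for the degree, we find

$$\int_Q\varphi(\pi z)\,\det\nabla(\pi z)=1 .$$

Thus $\nabla z$ has rank two on a set of positive measure. ∎

COROLLARY 1. *A nonzero separable reflexive space $X$ is UMD if and only if the graph of every maximal monotone operator on $\ell^2(X)$ receives a $W^{1,2}$ map of the square whose derivative has rank two on a set of positive measure.*

**Proof.** Combine Theorem 4(c), applied to $\ell^2(X)$, with Theorem 2(b). ∎

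The last result shows that, even under uniform convexity, no choice of parametrization can restore the Lipschitz conclusion of Minty's theorem.

COROLLARY 2. *There are a separable uniformly convex space $Y$ and a maximal monotone operator $T:Y\to Y^*$ such that no Lipschitz map from a closed plane disc into $G(T)$ is injective. In particular, whatever single-valued mapping is used in place of $J$, a solution map $u^*\mapsto(x,x^*)$ of (1.2) cannot be Lipschitz on any two-dimensional disc in $Y^*$.*

**Proof.** Let $X$ be separable, uniformly convex and not UMD [15], [5]. Then $Y=\ell^2(X)$ is separable and uniformly convex. Take $T$ from Theorem 2.

A Lipschitz map of a disc into the reflexive space $Y\times Y^*$ is differentiable almost everywhere and belongs to $W^{1,2}$. If its values lie in $G(T)$, Theorem 2(b) and the metric area formula [11] show that its image has two-dimensional Hausdorff measure zero. The image then has topological dimension at most one [9, Chapter VII], so it is not homeomorphic to a disc. By compactness, the map is not injective.

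For the last assertion, note that any solution map of (1.2) is injective, since $(x,x^*)$ determines $u^*$. ∎
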